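# THE WORST-CASE NUMBER OF SHIFTED LINEAR SOLVES FOR PENALTY AND TRUST REGION NORMAL STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point algorithm of Liu and Sun obtains its normal step from a penalty subproblem in which a quadratic term replaces the usual trust region constraint. We ask whether this makes the step cheaper to compute. We consider deterministic methods in exact arithmetic that access the normal matrix through products and solves with nonnegative shifts, with no bound on the dimension. For the penalty subproblem, one solve always gives the fraction $(3+2\sqrt3)/9=0.718\ldots$ of the optimal decrease, whereas the Newton–Cauchy step guarantees only $O(\kappa^{-1/2})$ when the condition number is bounded by $\kappa$. No fixed number of solves guarantees a fraction independent of $\kappa$ if the quadratic term is replaced by a trust region or by a power $p>2$ of the norm, or if the objective gradient is kept in the subproblem. For $2\le p\le\infty$ and any fixed number of factorizations, we determine the best guaranteed fraction, up to constant factors, as a function of $\kappa$ and the number of solves. For a trust region, a small fixed fraction costs $(\frac12+o(1))\log_2\ln\kappa$ solves. For the penalty subproblem we also determine, up to a logarithm, the cost of relative accuracy $\epsilon$ with a fixed number of factorizations.

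**Key words.** interior-point method, normal step, penalty subproblem, trust region subproblem, oracle complexity

**AMS subject classifications.** 65F10, 65K05, 90C30, 90C51, 90C60

## 1. Introduction

Many interior-point methods for constraints $c(x)\le0$ introduce slacks $y>0$ and begin each iteration with a normal step, which reduces the linearized residual of $c(x)+y=0$. Let $r\in\mathbb R^m\setminus\{0\}$ be the residual and $R^\top$ its Jacobian, so that $R$ has full column rank. Apart from bounds on the slacks, a trust region method such as [2] takes this step from

$$\text{minimize } \|r+R^\top d\|\quad\text{subject to } \|d\|_Q\le1, \tag{1.1}$$

where $Q\succ0$ absorbs the scaling and the radius. Liu and Sun [10] use instead

$$\text{minimize } \tfrac12\|d\|_Q^2+\rho\|r+R^\top d\|, \tag{1.2}$$

where $\rho>0$ is the penalty parameter of their merit function. This is Fletcher's penalty model [9] with the objective gradient left out.

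In [10], problem (1.2) is solved approximately in the plane of the Newton and Cauchy steps, as is customary for (1.1) [3]. The analogy is natural, because the solutions of both problems lie on the curve

$$d(s)=-Q^{-1}R(M+sI)^{-1}r,\quad s\ge0,\qquad M=R^\top Q^{-1}R.$$

We ask whether (1.2) is nevertheless a cheaper problem than (1.1). To compare them, we use the family

$$\text{minimize } q_p(d)=\tfrac1p\|d\|_Q^p+\rho\|r+R^\top d\|,\qquad 2\le p\le\infty. \tag{1.3}$$

For $p=\infty$ the first term is $0$ if $\|d\|_Q\le1$ and $+\infty$ otherwise, which gives (1.1).

The answer is as follows. Suppose that a deterministic method makes $T$ products with $M$ or solves with matrices $M+sI$, $s\ge0$, and uses $N$ distinct positive shifts. Thus it needs $N$ factorizations beyond the one for the Newton step. For fixed $N$ and $T\ge N+2$, the best fraction of the optimal decrease that can be guaranteed, over all dimensions and for a known spectral interval of ratio $\kappa$, is of exact order

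$$\min\bigl\{1,(T^4\kappa^{-\theta^N})^{\gamma}\bigr\},\qquad \theta=\frac{p-2}{4(p-1)},\quad \gamma=\frac{p}{3p-2}, \tag{1.4}$$

where $0^0=1$. With a bounded number of solves and no additional factorization, (1.2) is the harder problem: the fraction is of order $\kappa^{-1/2}$, against $\kappa^{-1/3}$ for (1.1). One additional factorization removes $\kappa$ altogether for (1.2), and for no other member of the family. For (1.1), each additional factorization replaces $\kappa$ by its fourth root.

In the same model, with $N\ge1$ fixed, we show that relative accuracy $\epsilon$ in (1.2), uniformly in $\kappa$, costs $\epsilon^{-1/(2^{N+2}-4)}$ solves up to a logarithm. We also show that independence of $\kappa$ is lost when the objective gradient is put back. The subproblem of [10] is thus cheaper in the worst case than both of the subproblems from which it descends.

Solvers for (1.3) were developed by Cartis, Gould, and Toint [5]. Problem (1.2) also occurs in Nesterov's Gauss–Newton scheme [13], and we use his reduction to one variable. A shift proportional to $\|r\|$ is familiar from Levenberg–Marquardt methods [8] and from Chen and Goldfarb [6]; what we add about this step is its exact guarantee. For trust regions, Moré and Sorensen [11] use repeated factorizations, and Ye [14] obtained a doubly logarithmic upper bound by combining bisection with Newton's method. Yuan [15] proved that truncated conjugate gradients give half of the optimal decrease of a convex quadratic, but the number of products depends on the problem. The closest results that we know are the sharp bounds of Carmon and Duchi [4], which allow products only, and the one-factorization method of Al Daas and Gould [1]. The latter uses the extended Krylov subspaces of [7], for which the scale $T\approx\kappa^{1/4}$ is known. Formula (1.4) covers any number of adaptively chosen factorizations, and its lower bound allows arbitrary right-hand sides. Dense reductions that serve all shifts at once, as in [16], are outside our model.

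Section 2 defines the model and analyzes the one-solve step. Section 3 gives an algorithm attaining (1.4), and section 4 proves that it is optimal in order. Section 5 treats higher accuracy and the gradient term. Section 6 gives a small example.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|d\|_Q^2=d^\top Qd$. We put $\alpha=1-2/p\in[0,1]$, so that $\theta=\alpha/(2+2\alpha)$ and $\gamma=1/(2+\alpha)$. All measures have finite support in $(0,\infty)$ and are compared pointwise. The constants $C_1,C_2,\dots$ are absolute. Those in the lower bounds are large and have not been optimized.

## 2. The cost of a normal step

**2.1. The model of computation.** Removing from $d$ its $Q$-orthogonal projection on the null space of $R^\top$ does not increase $q_p$. We therefore write $d=-Q^{-1}Rw$ and regard $q_p$ as a function of $w$. The decrease $q_p(0)-q_p(w)$ is

$$\delta(w)=\rho\bigl(\|r\|-\|r-Mw\|\bigr)-\tfrac1p(w^\top Mw)^{p/2}, \tag{2.1}$$

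and its maximum $\delta^*$ is positive.

DEFINITION 2.1. *An $(N,T)$-method is a deterministic algorithm that receives $p,r,\rho$ and an interval $[t_{\min},t_{\max}]\subset(0,\infty)$ containing the eigenvalues of $M$. It makes at most $T$ adaptive calls. A call specifies a vector $b$ and a shift $s\in[0,\infty]$, and returns $(M+sI)^{-1}b$ if $s<\infty$ and $Mb$ if $s=\infty$. At most $N$ distinct shifts lie in $(0,\infty)$. All other computation is free, and the output is any $w\in\mathbb R^m$.*

We set $\kappa=t_{\max}/t_{\min}$. Procedure 2.1 of [10] is a $(0,2)$-method, since its Newton and Cauchy steps correspond to $w=M^{-1}r$ and $w=r$.

Replacing $(r,R,\rho)$ by $(\xi r,\xi R,\rho/\xi)$ leaves $q_p(d)$ unchanged and multiplies $M$ and all shifts by $\xi^2$. Hence we may assume $\rho=\|r\|$. For $p=2$, a common scaling of $r$, $\rho$, and $d$ allows us to assume $\rho=\|r\|=1$.

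**2.2. An approximate solution of (1.2) from one solve.**

PROPOSITION 2.2. *Let $p=2$ and $w=(M+\rho^{-1}\|r\|I)^{-1}r$. Then $\delta(w)\ge\omega\delta^*$, where $\omega=(3+2\sqrt3)/9$. The constant is best possible for this step.*

*Proof.* Let $\rho=\|r\|=1$, so that $r-Mw=w$. Put $a=\|w\|$ and $b=w^\top Mw>0$. Then $\delta(w)=1-a-b/2$. Since $a^2+b=r^\top w\le a$, we have $0<a<1$ and $b\le a(1-a)$. For $0\le\xi\le1/a$ and any $w'$,

$$q_2(w')\ge\xi w^\top(r-Mw')+\tfrac12w'^\top Mw'\ge\xi(a^2+b)-\tfrac12\xi^2b.$$

It therefore suffices to find such a $\xi$ with

$$1-a-b/2\ \ge\ \omega\bigl[1-\xi a^2-(\xi-\xi^2/2)b\bigr]. \tag{2.2}$$

As $\xi-\xi^2/2\le1/2$, the worst value of $b$ is $a(1-a)$. The left side is then $(1-a)(2-a)/2$.

(i) If $a\ge1/2$, take $\xi=1/a$. The bracket is $(1-a)/(2a)$, and the left side divided by the bracket is $a(2-a)\ge3/4>\omega$.

(ii) If $a<1/2$, take $\xi=1/z$ with $z=1-a$. The bracket is $(3z-1)/(2z)$, and the quotient is $z^2(1+z)/(3z-1)$. Its derivative has the sign of $3z^2-1$, and its value at $z=1/\sqrt3$ is $\omega$.

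For $m=1$ and $M=(1+\sqrt3)/2$ we have $z=1/\sqrt3$, and the Newton step has decrease $(3z-1)/(2z)$. Equality holds in this case. □

## 3. The algorithm for the general subproblem

In this section $\rho=\|r\|$. Define

$$G_s(w)=\|r\|^2-\|r-Mw\|^2-s\,w^\top Mw=2r^\top Mw-w^\top M(M+sI)w.$$

For $s>0$ and a nonzero subspace $W$, let $w_W(s)$ maximize $G_s$ on $W$. The maximum is

$$F_W(s)=\max_{0\ne w\in W}\frac{(r^\top Mw)^2}{w^\top M(M+sI)w}.$$

Thus $F_W$ is continuous and nonincreasing, and $sF_W(s)$ is nondecreasing. If $r\in W$, the equation

$$F_W(v^\alpha)=v \tag{3.1}$$

has a unique positive solution $v_W$, which does not decrease when $W$ grows. Put $s_W=v_W^\alpha$. For $W=\mathbb R^m$ we write $F$, $v_*$, $s_*$; here $F(s)=r^\top M(M+sI)^{-1}r$.

LEMMA 3.1. *If $r\in W$, then $\delta(w_W(s_W))\ge v_W/2$. Moreover, $v_*/2\le\delta^*\le3v_*$.*

*Proof.* The first term of (2.1) is at least $G_0(w)/2$. When it is nonnegative, it is at most $G_0(w)$.

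Let $w=w_W(s_W)$ and $u=w^\top Mw$. Optimality gives $w^\top M(M+s_WI)w=v_W$, so $u\le v_W^{2/p}$. For $p=\infty$ this says that $w$ is feasible. For $p<\infty$ it gives $u^{p/2}/p\le s_Wu/2$. In both cases $\delta(w)\ge G_{s_W}(w)/2=v_W/2$.

Now let $w$ maximize $\delta$, and again let $u=w^\top Mw$. For $p<\infty$, Young's inequality gives $s_*u\le\frac2pu^{p/2}+v_*$. For $p=\infty$ we have $s_*u\le v_*$. Hence

$$\delta^*\le G_{s_*/2}(w)+v_*/2\le2F(s_*)+v_*/2\le3v_*.\qquad\square$$

A *sweep of length $k$ at $x$* adds to $W$ the vectors $(M+xI)^{-j}r$, $1\le j\le k$. For $x=\infty$ it adds $M^{j-1}r$, $1\le j\le k$. In either case, $k$ calls provide these vectors and their products with $M$. So $F_W$, $w_W$, and the restriction of $q_p$ to $W$ are known without further calls.

LEMMA 3.2. *After a sweep of length $k$ at $x$,*

$$F_W(s)\ge\bigl(1-4\exp(-4k/\sqrt\chi)\bigr)F(s),$$

*where $\chi=\max\{s/x,x/s\}$ for $0<x<\infty$, $\chi=1+s/t_{\min}$ for $x=0$, and $\chi=1+t_{\max}/s$ for $x=\infty$.*

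*Proof.* This is the standard estimate for preconditioned conjugate gradients. Let $M_x=M+xI$, with $M_\infty=I$. The matrix $X=M_x^{-1}(M+sI)$ commutes with $M$ and has condition number at most $\chi$. A scaled Chebyshev polynomial $\pi$ of degree at most $k$ satisfies $\pi(0)=1$ and $\|\pi(X)\|\le2\exp(-2k/\sqrt\chi)$.

Let $\bar w=(M+sI)^{-1}r$. The vector $w=(I-\pi(X))\bar w$ is a combination of the vectors $X^jM_x^{-1}r$, $0\le j<k$, and so lies in $W$. Finally,

$$F(s)-G_s(w)=\|\pi(X)\bar w\|^2_{M(M+sI)}\le\|\pi(X)\|^2F(s).\qquad\square$$

We say that a sweep at $x\in(0,\infty)$ *covers* the shifts in $[x/k^2,k^2x]$. A sweep at $0$ covers $(0,k^2t_{\min}]$, and a sweep at $\infty$ covers $[t_{\max}/k^2,\infty)$. At a covered shift $\chi\le2k^2$, so $F(s)\le2F_W(s)$.

LEMMA 3.3. *If $r\in W$ and $s$ is covered, then*

$$v_*\le2v_W\max\bigl\{s_W/s,\ (s/s_W)^{1/(1+\alpha)}\bigr\}. \tag{3.2}$$

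*Proof.* Note that $s_W\le s_*$. If $s\le s_W$, then

$$v_*=F(s_*)\le F(s)\le2F_W(s)\le2(s_W/s)v_W.$$

If $s>s_W$, then $F(s)\le2v_W$. For $s\le s_*$ this gives $v_*\le2v_W$. For $s>s_*$ it gives $v_*^{1+\alpha}=s_*F(s_*)\le sF(s)\le2(s/s_W)v_W^{1+\alpha}$. □

ALGORITHM 3.4 (the algorithm for problem (1.3)).

Step 1. *Given $N\ge0$ and $k\ge1$, start from $W=\{0\}$ and make sweeps of length $k$ at $0$ and $\infty$. Let $i:=0$ and $U_{-1}=\infty$.*

Step 2 *(bracket $v_*$). Let $D_i=v_W$. Let $U_i$ be the minimum of $U_{i-1}$ and the right sides of (3.2) over all covered shifts.*

Step 3. *If $i=N$, return $w_W(s_W)$. Otherwise make a sweep of length $k$ at $x=(D_iU_i)^{\alpha/2}$, let $i:=i+1$, and go to Step 2.*

This is an $(N,(N+2)k)$-method. For $p=2$ its positive shift does not depend on the bracket and is the shift of Proposition 2.2.

PROPOSITION 3.5. *The output $w$ of Algorithm 3.4 satisfies*

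$$\delta(w)\ge\tfrac1{24}\min\bigl\{1,(k^4\kappa^{-\theta^N})^\gamma\bigr\}\delta^*.$$

*Proof.* Let $E_i=U_i/D_i$. By Lemmas 3.1 and 3.3, $\delta(w)\ge\delta^*/(6E_N)$. We prove by induction that

$$E_i\le4\max\bigl\{1,(\kappa^{\theta^i}/k^4)^\gamma\bigr\}. \tag{3.3}$$

If $s_W$ is covered at stage $i$, then $E_i\le2$, so we assume that it is not.

For $i=0$, (3.2) gives

$$E_0/2\le\frac{s_W}{k^2t_{\min}},\qquad (E_0/2)^{1+\alpha}\le\frac{t_{\max}}{k^2s_W}.$$

Multiplying these inequalities proves (3.3).

For the induction step let $v=D_{i+1}\ge D_i$. If $v^\alpha>k^2x$, then

$$E_{i+1}^{1+\alpha}\le\Bigl(\frac{U_i}v\Bigr)^\alpha\frac{2v^\alpha}{k^2x}=\frac{2E_i^{\alpha/2}}{k^2}.$$

If $v^\alpha<x/k^2$, then $(E_{i+1}/2)^{1+\alpha}\le x/(k^2D_i^\alpha)=E_i^{\alpha/2}/k^2$. In both cases $E_{i+1}\le2E_i^\theta k^{-2/(1+\alpha)}$. Since $2\cdot4^\theta\le4$ and $4\gamma\theta+2/(1+\alpha)=4\gamma$, (3.3) follows. □

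## 4. The analysis of the worst case

We construct two matrices that give the same answer to every call of a given method, although one of them admits a much larger decrease. The extra decrease comes from an eigenvalue that is far from all the shifts used. Two groups of eigenvalues, one on each side, conceal it.

Fix $T\ge1$ and put

$$J=4T+6,\qquad \Gamma=J^2+2\le102T^2,\qquad \mathcal C=\{1\}\cup\{2+j^2:0\le j\le J\}.$$

Let $h=|\mathcal C|=J+2$. For a list $s_1,\dots,s_L\in[0,\infty]$, with repetitions allowed, let $\mathcal R(s_1,\dots,s_L)$ be the space of functions

$$P(t)\Big/\prod_{s_i<\infty}(t+s_i),\qquad P\text{ a real polynomial of degree at most }L.$$

These spaces contain the constants and grow when the list is extended. Multiplying members of two such spaces gives a member of the space of the concatenated list.

LEMMA 4.1. *Let $0<A<B$ and $L\le J/2$, and suppose that no $s_i$ lies in $(A/\Gamma,\Gamma B)$. For each $t\in[A,B]$ there are numbers $\ell_u(t)$, indexed by the nodes $u=A/c$ and $u=Bc$ with $c\in\mathcal C$, such that $g(t)=\sum_u\ell_u(t)g(u)$ for all $g\in\mathcal R(s_1,\dots,s_L)$ and*

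$$|\ell_{Bc}(t)|\le\frac{100}{c^2},\qquad |\ell_{A/c}(t)|\le\frac{100A}{c^3t}. \tag{4.1}$$

*Proof.* We first show that

$$\Pi_c:=(1+c/\Gamma)^{J/2}\prod_{c'\in\mathcal C\setminus\{c\}}\frac{c'}{|c'-c|}\le\frac{100}{c^2}. \tag{4.2}$$

The first factor is at most $\exp(c/(2J))$, and

$$\prod_{i\ge1}(1+2/i^2)=\frac{\sinh(\pi\sqrt2)}{\pi\sqrt2}<10.$$

This gives $\Pi_c\le25$ for $c=1,2$. For $c=2+j^2$ with $j\ge1$, we use

$$\prod_{1\le i\le J,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(J!)^2}{(J-j)!\,(J+j)!}=2\prod_{i=1}^j\Bigl(1-\frac j{J+i}\Bigr)\le2\exp\Bigl(-\frac{j^2}{2J}\Bigr).$$

It follows that

$$\Pi_c\le\frac1{c-1}\cdot\frac2{j^2}\cdot\frac{10j^2}c\cdot2\exp(1/J)\le\frac{100}{c^2}.$$

Let $P_-$ be the product of the factors $t+s_i$ with $s_i\le A/\Gamma$, multiplied by a power of $t$ so as to have degree $h$. Let $P_+$ be the product of the factors $1+t/s_i$ with $\Gamma B\le s_i<\infty$. Then $gP_-P_+$ is a polynomial of degree at most $h+L<2h$. Lagrange interpolation at the $2h$ nodes gives the required identity with

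$$\ell_u(t)=\frac{P_-(u)P_+(u)}{P_-(t)P_+(t)}\prod_{u'\ne u}\frac{t-u'}{u-u'}.$$

Let $u=Bc$. The function $\prod_{c'}(t-A/c')/P_-(t)$ is a product of $h$ nonnegative increasing functions on $[A,\infty)$, so its value at $t$ is at most its value at $u$. Also $P_+(u)/P_+(t)\le(1+c/\Gamma)^{J/2}$ and $|t-Bc'|\le Bc'$. Hence $|\ell_u(t)|\le\Pi_c$.

Let $u=A/c$. The function $\prod_{c'}(Bc'-t)/P_+(t)$ is nonnegative and decreasing on $[0,B]$, so again its value at $t$ is at most its value at $u$. Furthermore,

$$\frac{P_-(u)}{P_-(t)}\le\Bigl(\frac ut\Bigr)^h(1+c/\Gamma)^{J/2},\qquad \Bigl|\frac{t-A/c'}{u-A/c'}\Bigr|\le\frac tu\cdot\frac{c'}{|c'-c|}\quad(c'\ne c).$$

Hence $|\ell_u(t)|\le(u/t)\Pi_c$, and (4.1) follows from (4.2). □

DEFINITION 4.2.

(1) *Let $A,B,U,V>0$ satisfy $A<B$ and $A\le V/U\le B$. The screen $S=S(A,B,U,V)$ is the measure with mass $UA/c^3$ at $A/c$ and mass $V/c^2$ at $Bc$ for each $c\in\mathcal C$. Its window is $(A/\Gamma,\Gamma B)$.*

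(2) *A screen $S'$ follows $S$ if $U'\le U/800$, $V'\le V/800$, either $A'=A$ or $A'\ge\Gamma A$, and either $B'=B$ or $B'\le B/\Gamma$.*

(3) *A screen tree is a complete binary tree of screens in which the two children of each screen follow it and have disjoint windows.*

Since $\sum_{c\in\mathcal C}c^{-2}<2$, every screen satisfies

$$\int dS\le4V,\qquad \int\frac{dS}t\le4U,\qquad \int\frac{dS}{t+s}\le\frac{2UA}s+\frac{2V}B. \tag{4.3}$$

LEMMA 4.3. *Let $\nu\ge S$ and $L\le J/2$, and let $s_1,\dots,s_L$ lie outside the window of $S$. Each of the following measures can be chosen to give the same integral as $\nu$ to every member of $\mathcal R(s_1,\dots,s_L)$:*

(i) *for any $S'$ that follows $S$, a measure $\nu'$ with $S'\le\nu'\le\nu+S'+S/2$;*

(ii) *a measure $\nu^+\ge S/2$ that has mass at least $V/200$ at $V/U$ and is otherwise supported where $\nu$ is.*

*Proof.* Let $\eta\ge0$ be a measure on $[A,B]$ with $\int d\eta\le V/200$ and $\int d\eta/t\le U/200$. Let $\zeta$ be the signed measure with mass $\int\ell_u\,d\eta$ at each node $u$. By Lemma 4.1, $|\zeta|\le S/2$, and $\nu+\eta-\zeta$ has the same integrals as $\nu$ on the given space.

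For (ii), let $\eta$ be the mass $V/200$ at $V/U$. For (i), let $\eta$ be the restriction of $S'$ to $[A,B]$, which is allowed by (4.3). A node of $S'$ lies to the left of $A$ only if $A'=A$, and to the right of $B$ only if $B'=B$. Thus $S'-\eta\le S/2$, and $\nu+\eta-\zeta\ge S/2+\eta\ge S'$. □

The *spectral measure* of $(M,r)$ is the measure $\sigma$ with $r^\top g(M)r=\int g\,d\sigma$ for all $g$. The next proof builds the matrix in response to the calls, in the manner of Nemirovsky [12].

LEMMA 4.4. *Consider a screen tree of depth $N$ with root $S_0$, and let $\iota\in\{1,-1\}$. Give an $(N,T)$-method the bounds $t_{\min}=A_0/\Gamma$ and $t_{\max}=\Gamma B_0$, any $\rho$, and any $r\in\mathbb R^m$ with $\|r\|^2=\int t^{-\iota}dS_0$, where $m=2h(N+1)+T+2$. Then there are a path $S_0,\dots,S_N$ in the tree and symmetric matrices $M,M^+$ with eigenvalues in $[t_{\min},t_{\max}]$ such that*

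(i) *the method returns the same $w$ for both matrices, and $Mw=M^+w$;*

(ii) *the spectral measures are $t^{-\iota}\nu$ and $t^{-\iota}\nu^+$, where $\nu\le\frac32\sum_iS_i$, $\int d\nu=\int d\nu^+$, and $\nu^+$ has mass at least $V_N/200$ at $V_N/U_N$.*

*Proof.* Append to the method a final call that multiplies its output by $M$. Let $s_j$ be the shift of call $j$, and let $\mathcal R_j=\mathcal R(s_1,\dots,s_j)$. After $j$ calls we maintain:

- a screen $S$ of the tree whose window contains none of $s_1,\dots,s_j$, and a measure $\nu\ge S$;
- a linear isometry $\Phi:\mathcal R_j\to\mathbb R^m$ with $\Phi1=r$, for the inner product $\int gg't^{-\iota}d\nu$;
- a subspace $Z$ of dimension at most $j$ that is orthogonal to $\Phi\mathcal R_j$.

The inner product is definite because $S$ has $2h>T+1$ nodes. Initially $S=\nu=S_0$ and $Z=\{0\}$.

For $g,g'\in\mathcal R_j$, the function $gg't^{-\iota}$ belongs to the space of the list $s_1,s_1,\dots,s_j,s_j$ extended by $0$ or $\infty$. This list has length at most $2T+3=J/2$ and avoids the window of $S$. By Lemma 4.3(i), we can therefore move to either child of $S$ without changing the inner product on $\mathcal R_j$.

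Suppose that call $j$ specifies $s_j$ and $b$. If $s_j$ lies in the current window, move to a child whose window omits it, preserving the inner product on $\mathcal R_{j-1}$. The new window lies inside the old one. Such an $s_j$ is a new shift in $(0,\infty)$, so this happens at most $N$ times.

Write $b=\Phi g+z$ with $g\in\mathcal R_{j-1}$ and $z\perp\Phi\mathcal R_{j-1}$. Add $z$ to $Z$, and extend $\Phi$ isometrically to $\mathcal R_j$ with range orthogonal to $Z$. Let $f_j(t)=1/(t+s_j)$, or $f_j(t)=t$ if $s_j=\infty$. Then $f_jg\in\mathcal R_j$, and we answer

$$\Phi(f_jg)+f_j(t_{\max})z. \tag{4.4}$$

After the last call, continue down the tree to a leaf $S_N$. The upper bounds in Lemma 4.3(i) add up to $\nu\le\frac32\sum_iS_i$. Lemma 4.3(ii) gives $\nu^+$, with the same total mass and the same inner product on the last space $\mathcal R_j$.

Both measures have at most $2h(N+1)+1$ support points, and $\dim Z\le T+1$. Hence $\Phi$ extends to an isometry of $L^2(t^{-\iota}\nu)$ into $Z^\perp$. Define $M\Phi g=\Phi(tg)$ on its range and $M=t_{\max}I$ on the orthogonal complement. Define $M^+$ in the same way from $\nu^+$. Then (4.4) equals both $f_j(M)b$ and $f_j(M^+)b$ for every $j$, including the appended call. This proves (i) and (ii). □

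PROPOSITION 4.5. *Let $2\le p\le\infty$, $N\ge0$, $T\ge1$, and $\kappa\ge1$. For every $(N,T)$-method there is an instance with this $\kappa$ on which*

$$\delta(w)\le C_1(T^4\kappa^{-\theta^N})^\gamma\delta^*.$$

*Proof.* The claim is trivial if $p=2$ and $N\ge1$, so we exclude this case. Define $E_i$ by

$$1600^\alpha\Gamma^2E_i^{2+\alpha}=(1600^\alpha\kappa)^{\theta^i},\qquad 0\le i\le N.$$

Since $1/E_N\le(1600\Gamma^2\kappa^{-\theta^N})^\gamma$, it suffices to obtain $\delta(w)\le28800\,\delta^*/E_N$. We may assume $E_N>1$. For $i<N$ the definition gives

$$(E_i/1600)^\alpha=\Gamma^2E_{i+1}^{2+2\alpha},\qquad\text{and so}\quad E_i\ge1600\Gamma^2E_{i+1}. \tag{4.5}$$

We build a tree in which a screen at depth $i$ is determined by its parameter $U$ through

$$D=U/E_i,\qquad V=U^{1+\alpha},\qquad A=D^\alpha/E_i,\qquad B=U^\alpha E_i.$$

The root has $U=1$, and then $t_{\max}/t_{\min}=\Gamma^2E_0^{2+\alpha}=\kappa$. The first child of a screen has $D'=2D$, and the second has $U'=U/800$. By (4.5), both children satisfy $D'\ge2D$, $U'\le U/800$, $A'\ge\Gamma A$, and $B'\le B/\Gamma$, so they follow their parent. The first window ends at $\Gamma(2D)^\alpha E_{i+1}^{1+\alpha}$, and the second begins at $(U/800)^\alpha/(\Gamma E_{i+1}^{1+\alpha})$. These numbers are equal by (4.5), so the windows are disjoint.

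Apply Lemma 4.4 with $\iota=1$ and $\rho=\|r\|$. For the matrix $M$ we have $F(s)=\int d\nu/(t+s)$. Since $U_iA_i=D_i^{1+\alpha}$ and $V_i/B_i=D_i$, (4.3) gives

$$F(D_N^\alpha)\le6\sum_{i=0}^ND_i\le12D_N.$$

By (3.1) and monotonicity, $v_*\le12D_N$. Lemma 3.1 yields $\delta(w)\le36D_N$. Because $Mw=M^+w$, the decrease of $w$ is the same for $M^+$.

For $M^+$, the mass at $V_N/U_N=U_N^\alpha$ gives $F(U_N^\alpha)\ge U_N/400$. Hence $v_*\ge U_N/400$ and $\delta^*\ge U_N/800$. Thus $M^+$ is the required instance. □

Let $\Psi_p(N,T,\kappa)$ be the supremum, over $(N,T)$-methods, of the infimum of $\delta(w)/\delta^*$ over instances of all dimensions with the given $\kappa$. We can now give the main result.

THEOREM 4.6.

(i) *Let $2\le p\le\infty$, $N\ge0$, $T\ge N+2$, and $k=\lfloor T/(N+2)\rfloor$. Then*

$$\tfrac1{24}\min\bigl\{1,(k^4\kappa^{-\theta^N})^\gamma\bigr\}\le\Psi_p(N,T,\kappa)\le\min\bigl\{1,C_1(T^4\kappa^{-\theta^N})^\gamma\bigr\}.$$

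(ii) *Fix $p$ and a fraction in $(0,1/48]$, and let $N$ be unrestricted. For $p=2$, one call guarantees this fraction for every $\kappa$. For $2<p\le\infty$, the least number of calls that guarantees it is*

$$(1+o(1))\frac{\ln\ln\kappa}{\ln(1/\theta)}\qquad\text{as }\kappa\to\infty.$$

*Proof.* Part (i) combines Propositions 3.5 and 4.5. The case $p=2$ of (ii) is Proposition 2.2. For $p>2$, the upper bound follows from Proposition 3.5 with $k=1$ and the least $N$ such that $\kappa^{\theta^N}\le2$. Conversely, a method with $T$ calls is a $(T,T)$-method. If it guarantees any fixed positive fraction, Proposition 4.5 gives $\theta^T\ln\kappa\le4\ln T+O(1)$. Taking logarithms gives the lower bound. □

## 5. Higher accuracy and the objective gradient

Both lower bounds in this section use a second tree. Put

$$H(\nu)=\sup_{s>0}\Bigl(\int\frac s{t+s}\,d\nu-s\Bigr),\qquad K=800^{N+1}.$$

LEMMA 5.1. *Let $E\ge72K^2$. There is a screen tree of depth $N$ with*

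$$A_0=1,\qquad \Gamma^2B_0=(\Gamma^2E)^{2^N},\qquad \int t\,dS_0\le B_0^2,$$

*for which the measures of Lemma 4.4 satisfy $H(\nu^+)\ge4$ and $H(\nu)\le(36K^2/E)H(\nu^+)$.*

*Proof.* Give the children of a screen with interval $[A,B]$ the intervals $[A,\sqrt{AB}/\Gamma]$ and $[\Gamma\sqrt{AB},B]$. At depth $i$ we then have $\Gamma^2B/A=(\Gamma^2E)^{2^{N-i}}$. Set $U=800^{-i}K$ and $V=800^{-i}B/6$, so that $V/U=B/(6K)\in[A,B]$. The children follow their parent, and their windows lie on opposite sides of $\sqrt{AB}$. Since $\sum_{c\in\mathcal C}1/c<4$, we have $\int t\,dS_0\le\frac23B_0^2+2K\le B_0^2$.

Let $t_0=V_N/U_N=EA_N/(6K)\ge4$. The measure $\nu^+$ has mass at least $4t_0$ at $t_0$, and the choice $s=t_0$ gives $H(\nu^+)\ge t_0$. By (4.3),

$$\int\frac s{t+s}\,d\nu\le3\sum_iU_iA_i+3s\sum_i\frac{V_i}{B_i}\le6KA_N+s.$$

Hence $H(\nu)\le6KA_N=36K^2t_0/E$. □

THEOREM 5.2. *Let $p=2$, $N\ge1$, and $0<\epsilon\le1/2$. Let $T_N(\epsilon)$ be the least $T\ge1$ for which some $(N,T)$-method achieves $\delta(w)\ge(1-\epsilon)\delta^*$ on all instances, whatever $m$ and $\kappa$. Then*

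$$C_2^{-N}\epsilon^{-1/(2^{N+2}-4)}\le T_N(\epsilon)\le C_3N\epsilon^{-1/(2^{N+2}-4)}\ln(1/\epsilon).$$

*Proof.* Let $\rho=1$ and $q^*=\min q_2$. From $\|z\|=\inf_{s>0}\frac12(s+\|z\|^2/s)$ we obtain

$$q^*=\inf_{s>0}\phi(s),\qquad \phi(s)=\frac s2+\frac{\|r\|^2-F(s)}{2s}=\frac s2+\frac12r^\top(M+sI)^{-1}r. \tag{5.1}$$

Likewise $\min_Wq_2\le\phi_W(s)$ for every $s>0$, where $\phi_W$ is defined with $F_W$ in place of $F$.

*Lower bound.* Apply Lemmas 4.4 and 5.1 with $\iota=-1$ and $E=72K^2$. By (5.1), the optimal value for $M$ is $\frac12(\int d\nu-H(\nu))$, and similarly for $M^+$. The first value exceeds the second by at least $H(\nu^+)/4\ge1$. The output has the same value of $q_2$ for both matrices, so its error for $M^+$ is at least $1$. Since $\delta^*\le\|r\|\le B_0$, a successful method must have

$$1/\epsilon\le B_0\le(E\Gamma)^{2(2^N-1)}\le(102ET^2)^{2(2^N-1)}.$$

This gives the lower bound.

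*Upper bound.* Normalize also $\|r\|=1$. The function $\phi$ is convex on $[0,\infty)$ and nondecreasing on $[1,\infty)$, and $\phi(1)\le1$. If $s_0\in[0,1]$ minimizes it, then $\bar s=(1-\epsilon)s_0+\epsilon$ lies in $[\epsilon,1]$ and satisfies $\phi(\bar s)\le q^*+\epsilon\delta^*$. Moreover, $\delta^*\ge1-\phi(1)=F(1)/2$, so $F(s)\le2\delta^*/s$ for $s\le1$.

Let $N'$ be the largest integer in $[1,N]$ with $\beta:=\epsilon^{-1/(2^{N'}-1)}\ge2$. Then $N'=N$ or $\beta<8$. Divide $[\epsilon,1]$ into $2^{N'}-1$ intervals with endpoint ratio $\beta$. For the middle interval $[a,b]$, make a sweep at $\sqrt{ab}$ of length $k=\lceil\frac14\beta^{1/4}\ln(4/\epsilon^4)\rceil$. By Lemma 3.2,

$$0\le\phi_W(s)-\phi(s)\le\frac{\epsilon^4F(s)}{2s}\le\epsilon^2\delta^*\qquad(a\le s\le b).$$

If $\phi_W(a)\le\phi_W(b)$, discard the intervals to the right of $b$. Since $b-a\ge\epsilon$, convexity gives $\phi(s)\ge\phi(b)-\epsilon\delta^*$ at every discarded point. Otherwise discard the intervals to the left of $a$, with the symmetric conclusion. Repeat on the intervals that remain on the other side.

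After $N'$ sweeps, every interval has been swept or discarded. Hence some swept interval contains an $s$ with $\phi(s)\le\phi(\bar s)+\epsilon\delta^*$. The minimizer of $q_2$ on $W$ then has value at most $q^*+3\epsilon\delta^*$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. □

Thus one, two, and three additional factorizations give the exponents $1/4$, $1/12$, and $1/28$.

We finally restore the objective gradient $g$, as in [9]. It is enough to consider a zero residual, $\rho=1$, and $g=R\lambda$:

$$\text{minimize } g^\top d+\tfrac12\|d\|_Q^2+\|R^\top d\|. \tag{5.2}$$

A method for (5.2) receives $\lambda$ in place of $r$, and its step is again $d=-Q^{-1}Rw$.

THEOREM 5.3. *For every $(N,T)$-method with $T\ge1$ and every $\kappa\ge1$, there is an instance of (5.2) with positive optimal decrease on which the method obtains at most the fraction $C_4^{N+1}T^4\kappa^{-2^{-N}}$ of that decrease.*

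*Proof.* The decrease is

$$\lambda^\top Mw-\tfrac12w^\top Mw-\|Mw\|=\sup_{s>0}\Bigl(\lambda^\top Mw-\tfrac12w^\top M(I+M/s)w-\frac s2\Bigr).$$

If $(M,\lambda)$ has spectral measure $t^{-1}\nu$, the maximum over $w$ is $H(\nu)/2$. Let $E=\kappa^{2^{-N}}/\Gamma^2$. It suffices to bound the fraction by $72K^2/E$, so we may assume $E\ge72K^2$. Apply Lemmas 4.4 and 5.1 with $\iota=1$. On $M^+$ the method obtains at most $H(\nu)/2$, while the optimal decrease is $H(\nu^+)/2$. The ratio is at most $36K^2/E$. □

## 6. An example

The weakness of the Newton–Cauchy plane for (1.2) is already visible with three constraints. For $0<\tau<1$, let

$$M=\operatorname{diag}(\tau,1,1/\tau),\qquad r=(1,1,\sqrt\tau)^\top,\qquad \rho=\|r\|,$$

so that $\kappa=\tau^{-2}$. A vector in the span of $r$ and $M^{-1}r$ has components $w_i=z_ir_i$ with $z_2=(\tau z_1+z_3)/(1+\tau)$. If $\delta(w)\ge0$, then

$$\delta(w)\le G_{1/2}(w)\le\tau\bigl(4|z_1|-z_1^2/2\bigr)+\bigl(4|z_3|-z_3^2/\tau\bigr)\le12\tau.$$

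The step of Proposition 2.2 has decrease at least $F(1)/2\ge1/4$ for every $\tau$.

In the algorithm of [10], $M=\nabla c^\top\hat B^{-1}\nabla c+Y\Lambda^{-1}$, where $\hat B\succ0$ approximates the Lagrangian Hessian and $Y,\Lambda$ are the diagonal matrices of slacks and multipliers. Every positive definite matrix has this form: take $\hat B=I$ and let $Y\Lambda^{-1}$ be a small multiple of $I$. Also, $r$ in Lemma 4.4 can be chosen positive. The hard instances therefore have the form of that algorithm's subproblems.

The step of Proposition 2.2 requires only adding $\|c(x)+y\|/\rho$ to the diagonal of $M$. When the Newton step is rejected, one may take the better of this step and the step of [10, Procedure 2.1]. The result still satisfies the decrease condition (2.13) of [10], and it achieves more than $71.8\%$ of the optimal decrease however ill conditioned $M$ is.
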